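\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\LFP}{\mathrm{LFP}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Locating the Breakdown of the Linear Frequency Principle\\ in Two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear Frequency Principle (LFP) model predicts that a wide two-layer ReLU network learns frequency $k$ at a rate $Ak^{-(d+3)}+Bk^{-(d+1)}$, so that the loss for a target of smoothness $\beta$ decays as $t^{-2\beta/(d+1)}$. We determine when the nonlinear network obeys this law. We study population gradient flow on the sphere $\Sd$, at infinite width and output scale $\alpha$, from a bounded isotropic initialization. The targets are even, have a power-law spectrum and satisfy a non-concentration condition, as Gaussian random fields do. The threshold is $\beta=(d+3)/2$, one derivative beyond finiteness of the FP-norm. Above it, for large $\alpha$, the LFP model has relative error $O(1/\alpha)$ for all time. Below it, as $\alpha\to\infty$ and up to factors $\alpha^{o(1)}$, the model is accurate until the frequency $k_*=\alpha^{2/(d+3-2\beta)}$ is reached. The loss then stalls from time $k_*^{d+1}$ until at least $k_*^{d+3}$, although the parameters have hardly moved. This also happens at widths polynomial in $\alpha$. Below the threshold, no width, scale or initialization gives a decay exponent larger than $4\beta/(d+3+2\beta)$. This exponent is exact if a positive fraction of the neurons, however small, is kept from rotating.
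\end{abstract}

\section{Introduction}

Neural networks tend to fit the low frequencies of a target first \citep{xu,rahaman}. To make this Frequency Principle (F-Principle) quantitative, \citet{zhang} proposed the linear F-Principle (LFP) model of a wide two-layer ReLU network. In this model frequency $\xi$ is learned at a rate
\begin{equation}\label{eq:symbol0}
\frac{A}{|\xi|^{d+3}}+\frac{B}{|\xi|^{d+1}},
\end{equation}
and training selects the interpolant of least FP-norm, a Sobolev norm of order $(d+1)/2$. Their aim was a simple model that predicts the trained network.

The usual argument for such a model is that a network with a large output scale $\alpha$ barely changes its parameters or its tangent kernel. However, the rates \eqref{eq:symbol0} tend to zero. Any change in the kernel, however small, exceeds all but finitely many of them. The argument therefore leaves a basic question open:
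\begin{quote}
\emph{Up to which frequency, and for how long, does the nonlinear network learn at the rates that the LFP model predicts?}
\end{quote}

We answer it for population gradient flow on the sphere, from a bounded isotropic initialization. The targets are even functions with a non-concentrated power-law spectrum of smoothness $\beta$ (Section~\ref{sec:targets}). The answer is governed by the first term of \eqref{eq:symbol0}, which is negligible at high frequencies within the linear model.

If $\beta>(d+3)/2$ and $\alpha$ is large, the infinitely wide network follows the LFP model for all time, with an error that is a fraction $O(1/\alpha)$ of the remaining residual (Theorem~\ref{thm:smooth}). If $\beta<(d+3)/2$ and $\alpha\to\infty$, it follows the model up to the frequency $k_*=\alpha^{2/(d+3-2\beta)}$ and then stalls. The plateau starts at time $k_*^{d+1}$ and lasts until at least $k_*^{d+3}$, up to factors $\alpha^{o(1)}$ (Theorem~\ref{thm:rough}). This includes targets of finite FP-norm, and it happens while the parameters are still close to their initial values.

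Below the threshold we also show that the decay exponent of the loss is at most $4\beta/(d+3+2\beta)$, for every width, scale and initialization (Theorem~\ref{thm:limit}). For $(d-1)/2<\beta<(d+3)/2$ this is smaller than the LFP exponent. If a positive fraction of the neurons cannot rotate, the bound is attained (Theorem~\ref{thm:exact}). We do not prove that it is attained when all neurons rotate.

\section{Related works}

The LFP model is a Fourier form of the neural tangent kernel dynamics \citep{jacot,luo}. The spectrum of this kernel on the sphere is known \citep{bach,basri,bietti}, as are the resulting power laws for the loss \citep{velikanov}. The scale $\alpha$ comes from the theory of lazy training \citep{lazy}, which compares a model with its linearization on bounded time intervals, or for all time under a spectral gap. For general smooth models, \citet{boix} show that times of order $\alpha$ are the limit. In our setting there is no spectral gap, the error is measured relative to a vanishing residual, and the horizon is $\alpha^{2(d+1)/(d+3-2\beta)}$ or infinite.

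The closest positive result is due to \citet{ccc}. For odd $d$, nonnegative output weights, and targets in $H^\beta$ with integer $\beta\ge d+3$ and a positive representing density, they prove local convergence at the rate $t^{-2(\beta-1)/(d+1)}$. They point out that weights of both signs are harder to treat. Like them, we propagate the regularity of the density of neurons. We allow both signs and all $d$, and for our class of targets we reach the exact exponent and the exact threshold. Our hypothesis of large $\alpha$ takes the place of their hypothesis of small initial loss.

\citet{bordelon} derive from a solvable model that feature learning leaves the exponent unchanged for targets in the kernel's Hilbert space and improves it otherwise. Theorem~\ref{thm:limit} shows that this prediction does not carry over to two-layer ReLU networks. \citet{petrini} found a related disadvantage of feature learning, in terms of sample size.

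Three ideas in our proofs are borrowed. Bounding a convergence rate by combining slow growth of the parameter norm with an approximation lower bound is due to \citet{we}. The Lyapunov function for non-rotating neurons adapts the mirror descent arguments of \citet{woodworth} and \citet{chizat}. The finite-width estimate uses the known fact that only the residual part of the Hessian amplifies errors; see \citet{glasgow} and \citet{width}.

\section{Notation and setup}

\subsection{Notation}

Let $d\ge1$, $\sigma(z)=\max(z,0)$, $\hat w=w/|w|$, and
\[
s=\frac{d+3}{2},\qquad m=d+1=2s-2,\qquad K=K(t)=(1+t)^{1/m}.
\]
Integrals and $L^p$ norms on $\Sd$ refer to the uniform probability measure. The operators $\nabla$, $\dv$ and $\Delta$ are those of the sphere. The operator
\[
\cR g(\omega)=\int_{\Sd} g(x)\,\sigma(\omega\cdot x)\,dx
\]
multiplies spherical harmonics of even degree $k$ by a number $\lambda_k$ with $|\lambda_k|\asymp(1+k)^{-s}$. We call the degree the frequency, and apply $\cR^{-1}$ to even functions only.

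Fix a smooth nonincreasing $\varphi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $P_{\le j}$ multiply degree $k$ by $\varphi(k/2^j)$, and put $P_0=P_{\le0}$ and $P_j=P_{\le j}-P_{\le j-1}$.

\subsection{Training setup}

The network and its loss are
\[
h(x)=\alpha\,\E\big[a\,\sigma(w\cdot x)\big],\qquad L=\tfrac12\norm{h-f}_2^2,\qquad \alpha\ge1.
\]
Here $\E$ averages over the neurons $\theta=(a,w)\in\mathbb R\times\mathbb R^{d+1}$. It is an empirical mean at finite width and an expectation at infinite width. Write $\norm{\theta}^2=\E(a^2+|w|^2)$. With $V_t=\cR(f-h_t)$, each neuron follows
\begin{equation}\label{eq:flow}
\alpha\dot a=|w|\,V_t(\hat w),\qquad
\alpha\dot w=a\big(V_t(\hat w)\,\hat w+\kappa\nabla V_t(\hat w)\big).
\end{equation}
For $\kappa=1$ this is ordinary gradient flow on both layers. A neuron with $\kappa=0$ trains $a$ and $|w|$ but does not rotate. For any mixture of the two kinds,
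\begin{equation}\label{eq:energy}
\dot L=-\alpha^2\norm{\dot\theta}^2 .
\end{equation}

Initially $w$ is uniform on $\Sd$, and $a$ is symmetric, supported in $[-1,1]$ and not almost surely zero. We take $\kappa=0$ with probability $q\in[0,1)$ and $\kappa=1$ otherwise. These three variables are independent. \emph{The standard network is $q=0$}; only Theorem~\ref{thm:exact} needs $q>0$. The width is infinite unless stated otherwise, so $h_0=0$. The flow exists for all time and is unique (Appendix~\ref{app:prelim}).

Constants $c,C$ may depend on $d$, $f$, the initial law and auxiliary exponents. Except in Theorem~\ref{thm:limit}, they do not depend on $\alpha$ or the width. They never depend on time.

\subsection{Target functions}\label{sec:targets}

An even function $f$ is a \emph{power-law target of smoothness $\beta>0$} if, as $j\to\infty$,
\begin{equation}\label{eq:target}
\norm{P_jf}_2\asymp2^{-j\beta},\qquad
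\norm{P_j\cR f}_\infty\le2^{-j(\beta+s)+o(j)} .
\end{equation}
The second condition says that $P_j\cR f$ is not concentrated: its maximum is not much larger than its $L^2$ norm. The main example is the Gaussian field
\begin{equation}\label{eq:gauss}
f=\sum_{k\text{ even}}(1+k)^{-\beta-d/2}\sum_l\xi_{kl}Y_{kl},
\end{equation}
where the $Y_{kl}$ form an orthonormal basis of spherical harmonics and the $\xi_{kl}$ are independent standard normal variables. It satisfies \eqref{eq:target} almost surely (Appendix~\ref{app:prelim}).

\section{The LFP model and its nonlinear counterpart}

Let $A_t$ and $B_t$ be the measures on $\Sd$ defined by
\[
\int\psi\,dA_t=\E\big[(a^2+|w|^2)\psi(\hat w)\big],\qquad
\int\psi\,dB_t=\E\big[\kappa a^2\psi(\hat w)\big].
\]
We identify measures with their densities. The network satisfies exactly
\begin{equation}\label{eq:exact}
\partial_th_t=\cR\big[A_tV_t-\dv(B_t\nabla V_t)\big].
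\end{equation}
The densities $A_0$ and $B_0$ are positive constants. Keeping them fixed gives the LFP model,
\begin{equation}\label{eq:lfp}
h_t^{\LFP}=f-e^{-t\Lambda}f,\qquad \Lambda=\cR^2(A_0-B_0\Delta).
\end{equation}
Its rate at even frequency $k$ is $A_0\lambda_k^2+B_0\lambda_k^2k(k+d-1)$, the spherical form of \eqref{eq:symbol0}. (The original model is set on $\mathbb R^d$, with a finite sample and a rescaled bias.) For a power-law target, the loss of the model is
\begin{equation}\label{eq:lfploss}
L_{\LFP}(t)\asymp K^{-2\beta}=(1+t)^{-2\beta/(d+1)},
\end{equation}
and the FP-norm $\norm{\Lambda^{-1/2}f}_2$ is finite exactly when $\beta>(d+1)/2$.

\subsection{Rationalization of the threshold}

The following heuristic explains the results. The $A$ term of \eqref{eq:exact} changes the sizes of the neurons. The $B$ term rotates them, separating those with $a>0$ from those with $a<0$. To represent the target up to frequency $k$, the signed density of neurons $\cR^{-1}h$ needs oscillations of amplitude $k^{s-\beta}$. Rotation builds these quickly, but it can only separate the density that is present, which is of order $\alpha$.

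If $\beta>s$, this supply never runs out. If $\beta<s$, it runs out when $k^{s-\beta}\approx\alpha$, and further progress must wait for the slower $A$ term. The FP-norm misses this because it measures how far the neurons move. The change in their density is a derivative of that displacement.

\section{The range of validity of the LFP model}

We measure the error of the model against the residual that it predicts:
\[
\err(t)=\frac{\norm{h_t-h_t^{\LFP}}_2}{\norm{f-h_t^{\LFP}}_2}.
\]
In particular $|\sqrt{L/L_{\LFP}}-1|\le\err$. The proofs of the results below are given in the Appendix.

\subsection{Above the threshold}

\begin{thm}\label{thm:smooth}
Let $f$ be a power-law target of smoothness $\beta>(d+3)/2$. There are $C$ and $\alpha_0$ such that, for all $\alpha\ge\alpha_0$,
\[
\sup_{t\ge0}\err(t)\le\frac C\alpha,\qquad L(t)\asymp(1+t)^{-2\beta/(d+1)} .
\]
\end{thm}

\subsection{Below the threshold}

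\begin{thm}\label{thm:rough}
Let $f$ be a power-law target of smoothness $\beta<(d+3)/2$, and put $k_*=\alpha^{1/(s-\beta)}$. For every $\delta>0$, as $\alpha\to\infty$:
\begin{enumerate}
\item[(i)] $\err(t)\to0$ uniformly for $0\le t\le k_*^{d+1-\delta}$;
\item[(ii)] $L(t)=k_*^{-2\beta+o(1)}$ uniformly for $k_*^{d+1}\le t\le k_*^{d+3}$;
\item[(iii)] $\norm{\theta(t)-\theta(0)}\to0$ uniformly for $0\le t\le k_*^{d+3-\delta}$.
\end{enumerate}
\end{thm}

\begin{rem}
By (ii) and \eqref{eq:lfploss}, the ratio $L/L_{\LFP}$ at time $k_*^{d+1+\delta}$, with $0<\delta<2$, grows like a power of $\alpha$. So the exponent in (i) is sharp. By (iii), the parameters at that time are still asymptotically at their initial values. Small parameter movement therefore does not imply the linear learning curve.
\end{rem}

Both theorems have versions for finite networks.

\begin{prop}\label{prop:width}
Let $q=0$ and let $f$ be a power-law target of smoothness $\beta\ne s$. There are $C,c>0$ such that the following holds for $N\ge\alpha^C$ independently initialized neurons, as $\alpha\to\infty$. If $\beta>s$, then $\sup_{t\le N^c}\err(t)\le C/\alpha$ with probability tending to one. If $\beta<s$, then statements (i)--(iii) of Theorem~\ref{thm:rough} hold in probability.
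\end{prop}

\section{Parameter norm and an \emph{a priori} limit on the decay of the loss}

\subsection{A limit for every width and initialization}

For $\beta<s$, put
\[
\mu=\frac{2\beta}{s-\beta},\qquad
\chi=\frac{\mu}{1+\mu}=\frac{4\beta}{d+3+2\beta}<1 .
\]

\begin{lem}\label{lem:cost}
Let $f$ be a power-law target of smoothness $\beta<s$. For every $\e>0$ there is $c>0$ such that every network, of any width and scale, satisfies
\[
L\ge c\,(1+\alpha\norm\theta^2)^{-\mu-\e}.
\]
\end{lem}

\begin{thm}\label{thm:limit}
Consider any trajectory satisfying \eqref{eq:energy}, at any finite or infinite width, with any $\alpha>0$ and any initialization with $\norm{\theta(0)}<\infty$.
\begin{enumerate}
\item[(i)] If $f$ is a power-law target of smoothness $\beta<s$, then
\[
\frac1T\int_0^TL(t)\,dt\ge T^{-\chi-o(1)}\qquad(T\to\infty).
\]
In particular, $L(t)$ is not $O(t^{-\chi'})$ for any $\chi'>\chi$.
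\item[(ii)] For almost every Gaussian target \eqref{eq:gauss} with $\beta=s$, $L(t)$ is not $O(t^{-\chi'})$ for any $\chi'>1$.
\end{enumerate}
\end{thm}

Theorems~\ref{thm:smooth}, \ref{thm:rough}(ii) and \ref{thm:limit}(ii), together with \eqref{eq:lfploss}, cover every value of $\beta$.

\begin{cor}
For almost every Gaussian target \eqref{eq:gauss}, the infinitely wide network satisfies
\[
\lim_{\alpha\to\infty}\ \sup_{t\ge0}\Big|\frac{L(t)}{L_{\LFP}(t)}-1\Big|=0
\quad\text{if and only if}\quad\beta>\frac{d+3}2 .
\]
\end{cor}

\subsection{Attaining the limit}

\begin{thm}\label{thm:exact}
Let $q>0$ and let $f$ be a power-law target of smoothness $\beta<s$. For every $\e>0$ there are $c,C>0$ such that, for all $\alpha\ge1$ and $t\ge k_*^{d+3}$,
\[
c\,t^{-\e}\,(t/\alpha)^{-\chi}\le L(t)\le C\,t^{\e}\,(t/\alpha)^{-\chi}.
\]
\end{thm}

At $t=k_*^{d+3}$ we have $(t/\alpha)^{-\chi}=k_*^{-2\beta}$. So for $q>0$ and large $\alpha$, the whole learning curve is determined up to factors $(\alpha t)^{o(1)}$:
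\[
L(t)\approx
\begin{cases}
t^{-2\beta/(d+1)},&1\le t\le k_*^{d+1},\\
k_*^{-2\beta},&k_*^{d+1}\le t\le k_*^{d+3},\\
(t/\alpha)^{-4\beta/(d+3+2\beta)},&t\ge k_*^{d+3}.
\end{cases}
\]
For example, take $d=1$ and $\beta=3/2$, so that the FP-norm is finite. The loss follows $t^{-3/2}$ until $t\approx\alpha^4$, stays near $\alpha^{-6}$ until $t\approx\alpha^8$, and then decays with exponent $6/7$.

\section{Discussion}

For the targets studied here, finiteness of the FP-norm does not decide whether the LFP law holds. The threshold is $\beta=(d+3)/2$. With $q>0$, the late exponent of the network is larger than the LFP exponent for $\beta<(d-1)/2$ and smaller for $(d-1)/2<\beta<(d+3)/2$. Above the threshold the two agree when $\alpha\ge\alpha_0(f)$. The exponent thus jumps from $1$ to $(d+3)/(d+1)$ at the threshold. For the standard network, Theorems~\ref{thm:smooth} and \ref{thm:limit} give a jump at least this large.

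The exponent $\chi$ has a simple reading. With $b=2\beta/(d+1)$, the model of \citet{bordelon} gives the exponent $\max\{b,2b/(1+b)\}$, which exceeds $\chi$ for every $\beta<s$. But $\chi$ equals $2b/(1+b)$ if we take $b=2\beta/(d+3)$. Their formula for hard targets therefore gives the exponent in Theorem~\ref{thm:exact}, once the tangent kernel is replaced by the first term of \eqref{eq:symbol0}.

For the standard network we have no matching upper bound on the loss after the plateau, and its decay may be slower than $t^{-\chi}$. Proposition~\ref{prop:width} needs the width to be a large power of $\alpha$, so it does not cover the scaling $\alpha=\sqrt N$. Finite samples and deeper networks are also outside our results.

\appendix
\part*{Appendix}

\section{Preliminaries}\label{app:prelim}

\subsection{Standard estimates}

Throughout, $p\in\{2,\infty\}$.

\paragraph{Multipliers.} For even $k$, the Funk--Hecke formula gives
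\[
\lambda_k^2=c_d\,\frac{\Gamma((k-1)/2)^2}{\Gamma((k+d+2)/2)^2};
\]
see \citet[Appendix D]{bach}. For real $k\ge2$ this function is comparable to $k^{-2s}$, and its $n$th derivative is $O(k^{-2s-n})$. If $\psi$ is supported in $[1/4,4]$, the multiplier $\psi(k/2^j)$ has norm at most $C\norm\psi_{C^\ell}$ on $L^p$, where $\ell$ depends only on $d$. The operators $P_{\le j}$ are uniformly bounded as well \citep[Chapter 2]{daixu}. Hence, for even $g$,
\begin{equation}\label{eq:mult}
\norm{P_j\cR^{\pm2}g}_p\le C2^{\mp2sj}\norm{P_jg}_p,\qquad
\norm{P_je^{-t\Lambda}g}_p\le Ce^{-ct2^{-jm}}\norm{P_jg}_p .
\end{equation}
For the finitely many small $j$ these are statements about finite-dimensional spaces. We also use the Bernstein inequality $\norm{\nabla P_jg}_p\le C2^j\norm{P_jg}_p$ and the Nikolskii inequality $\norm{P_jg}_\infty\le C2^{jd/n}\norm{P_jg}_n$ for $n\ge1$.

\paragraph{Products.} Let $\norm g_{r,p}=\sup_j2^{jr}\norm{P_jg}_p$. This is the norm of the Besov space $B^r_{p,\infty}(\Sd)$, which can equivalently be defined in charts \citep{seeger}. Differentiation lowers $r$ by one. For $r\ge0$ we have $\norm g_{r,\infty}\le C\norm g_{C^r}$, and the two norms are equivalent if $r$ is not an integer. For $\eta,\rho>0$, the paraproduct estimates \citep[Section 2.8]{bcd} give
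\begin{equation}\label{eq:prod}
\begin{aligned}
\norm{gv}_{-\eta,p}&\le C\norm g_{C^{2\eta}}\norm v_{-\eta,p},\\
\norm{gv}_{\rho,p}&\le C\big(\norm g_\infty\norm v_{\rho,p}+\norm g_{C^\rho}\norm v_p\big).
\end{aligned}
\end{equation}

\paragraph{Compositions.} We use the following facts from \citet[Appendix A]{hormander}, applied in charts. H\"older norms are logarithmically convex in the exponent, up to constants. If $r\ge1$ and $\norm X_{C^1}\le C$, then
\begin{equation}\label{eq:comp}
\norm{g\circ X}_{C^r}\le C\big(\norm g_{C^r}+\norm g_{C^1}\norm X_{C^r}\big).
\end{equation}
If also $X$ is a diffeomorphism with $\norm{X^{-1}}_{C^1}\le C$, then $\norm{X^{-1}}_{C^r}\le C\norm X_{C^r}$. Finally, let $H$ be smooth with $H(\omega,0)=0$, and let $v$ take values in a fixed compact ball about $0$ on which $H(\omega,\cdot)$ is defined. Then $\norm{H(\cdot,v)}_{C^r}\le C\norm v_{C^r}$ for all $r\ge0$.

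\subsection{The flow and equation \eqref{eq:exact}}

Since $\beta+s>2$, \eqref{eq:target} gives $\cR f\in C^2$. For continuous $g$, the Hessian of the $1$-homogeneous extension of $\cR g$ at $\omega$ is a constant times the average of $g(x)xx^\top$ over the equator $\omega^\perp$. Thus
\begin{equation}\label{eq:C2}
\norm{\cR g}_{C^2}\le C\norm g_\infty .
\end{equation}
So \eqref{eq:flow} is a locally Lipschitz differential equation in the space of bounded families of neurons, on the open set where $\inf|w|>0$. It conserves $|w|^2-a^2$, so $|a|\le|w|$ persists. By \eqref{eq:energy},
\[
\Big|\frac{d}{dt}\log|w|\Big|\le\alpha^{-1}\norm{V_t}_\infty\le\alpha^{-1}\sqrt{2L(0)} .
\]
The solution is therefore unique and global. At infinite width, uniqueness and the symmetry $w\mapsto-w$ show that $h_t$, $V_t$, $A_t$ and $B_t$ are even.

For smooth $\psi$ we have $\langle h,\psi\rangle=\alpha\E[a|w|\,\cR\psi(\hat w)]$. Differentiating along \eqref{eq:flow} gives
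\[
\frac d{dt}\langle h,\psi\rangle
=\E\big[(a^2+|w|^2)\,(V\cR\psi)(\hat w)+\kappa a^2\,(\nabla V\cdot\nabla\cR\psi)(\hat w)\big].
\]
This is \eqref{eq:exact} in the sense of distributions. Applying $\cR$, we obtain
\begin{equation}\label{eq:V}
\partial_tV+\Lambda V=\cR^2G,\qquad G=\dv\big((B_t-B_0)\nabla V\big)-(A_t-A_0)V .
\end{equation}

The eigenvalues of $\Lambda$ on even degrees are comparable to $(1+k)^{-m}$. Hence $L_{\LFP}\le C\sum_je^{-ct2^{-jm}}2^{-2j\beta}\le CK^{-2\beta}$. A single block with $2^j\asymp K$ gives the reverse inequality, which proves \eqref{eq:lfploss}.

\subsection{Gaussian targets}

For \eqref{eq:gauss}, the variable $\norm{P_jf}_2^2$ has mean comparable to $2^{-2j\beta}$ and variance $O(2^{-jd}2^{-4j\beta})$. Chebyshev's inequality and the Borel--Cantelli lemma give the first part of \eqref{eq:target}.

By the addition theorem, $P_j\cR f(\omega)$ is a centered normal variable whose variance does not depend on $\omega$ and is $O(2^{-2j(\beta+s)})$. So for each integer $n$, the mean of $\norm{P_j\cR f}_n^n$ is $O(2^{-jn(\beta+s)})$. By Markov's inequality and Borel--Cantelli, almost surely $\norm{P_j\cR f}_n\le j^{2/n}2^{-j(\beta+s)}$ for large $j$. The Nikolskii inequality with $n$ arbitrarily large gives the second part.

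\section{Comparison of the network with the LFP model}

Define
\[
I_r(t)=\frac1\alpha\int_0^t\norm{V_\tau}_{C^r}\,d\tau .
\]
The first lemma controls the neurons by the residual. The second controls the residual by the neurons.

\begin{lem}\label{lem:transport}
There is $c_0>0$ such that, if $I_2(t)\le c_0$, then every neuron is within $CI_2(t)$ of its initial value and, for every $\rho\ge0$,
\[
\norm{A_t-A_0}_{C^\rho}+\norm{B_t-B_0}_{C^\rho}\le C_\rho\,I_{\rho+2}(t).
\]
\end{lem}

\begin{proof}
Fix $a(0)$ and $\kappa$. Let $\Theta_t(\omega)$ be the state at time $t$ of the neuron with $w(0)=\omega$. On $\{|a|\le2,\ \frac12\le|w|\le2\}$, the vector field in \eqref{eq:flow} has $C^r$ norm at most $C\alpha^{-1}\norm V_{C^{r+1}}$. For small $c_0$ the neurons stay in this set, and Gronwall's inequality gives $\norm{\Theta_t-\Theta_0}_{C^1}\le CI_2$. For $r\ge1$, \eqref{eq:comp} then gives
\[
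\norm{\Theta_t-\Theta_0}_{C^r}\le CI_{r+1}(t)+\frac C\alpha\int_0^t\norm{V_\tau}_{C^2}\norm{\Theta_\tau-\Theta_0}_{C^r}\,d\tau .
\]
By Gronwall's inequality again, $\norm{\Theta_t-\Theta_0}_{C^r}\le CI_{r+1}$.

The map $X:\omega\mapsto\hat w(t)$ is $C^1$-close to the identity, so it is a diffeomorphism. Let $J$ be its Jacobian. Let $n_t(\omega)$ be one of the weights $a^2+|w|^2$ or $\kappa a^2$, so that $n_0$ is constant. The image of $n_t\,d\omega$ under $X$ has density $n_0+g\circ X^{-1}$, where $g=n_t/J-n_0$.

The function $g$ depends smoothly on $\omega$, on $\Theta_t-\Theta_0$ and on the first derivative of $\Theta_t-\Theta_0$, and it vanishes when the last two vanish. Therefore $\norm g_{C^\rho}\le CI_{\rho+2}$. For $\rho\le1$, the same bound holds for $g\circ X^{-1}$. For $\rho>1$, \eqref{eq:comp} gives
\[
\norm{g\circ X^{-1}}_{C^\rho}\le C\big(I_{\rho+2}+I_3(1+I_{\rho+1})\big).
\]
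The exponents $3$ and $\rho+1$ lie between $2$ and $\rho+2$ and have the same sum. Logarithmic convexity and H\"older's inequality in time thus give $I_3I_{\rho+1}\le CI_2I_{\rho+2}$. Averaging over $a(0)$ and $\kappa$ finishes the proof.
\end{proof}

Fix $0<\eta<1/2$. For $\nu>2$, put
\[
M_{\nu,p}(V;T)=\sup_{t\le T}\max\Big\{\norm{V_t}_{\nu,p},\ K(t)^{\nu-1+\eta}\norm{V_t}_{1-\eta,p}\Big\}.
\]
The second entry expresses that frequencies below $K(t)$ have been learned. Let $V^{\LFP}_t=e^{-t\Lambda}\cR f$. By \eqref{eq:mult} and $t=K^m-1$, we have $\norm{P_jV_t^{\LFP}}_p\le Ce^{-c(K/2^j)^m}\norm{P_j\cR f}_p$. Hence
\begin{equation}\label{eq:Mlin}
M_{\nu,p}(V^{\LFP};\infty)\le C\norm{\cR f}_{\nu,p}.
\end{equation}

\begin{lem}\label{lem:linear}
Let $\max(0,\nu-3)<\rho\le\nu-2$. Suppose that for $t\le T$, both $g=A_t-A_0$ and $g=B_t-B_0$ satisfy
\[
\norm g_{C^{2\eta}}\le E,\qquad\norm g_{C^\rho}\le E\,K(t)^\rho .
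\]
Then $M_{\nu,p}(V-V^{\LFP};T)\le CE\,M_{\nu,p}(V;T)$, with $C$ independent of $T$.
\end{lem}

\begin{proof}
Write $M=M_{\nu,p}(V;T)$. By interpolation, $\norm V_{r,p}\le MK^{r-\nu}$ for $1-\eta\le r\le\nu$. By the Bernstein inequality,
\[
\norm V_p+\norm{\nabla V}_p\le CM\Big(\sum_{2^j\le K}2^{j\eta}K^{1-\eta-\nu}+\sum_{2^j>K}2^{j(1-\nu)}\Big)\le CMK^{1-\nu}.
\]
The two estimates \eqref{eq:prod} now give
\begin{equation}\label{eq:G}
\norm G_{-1-\eta,p}\le CEMK^{1-\eta-\nu},\qquad
\norm G_{\rho-1,p}\le CEMK^{\rho+1-\nu}.
\end{equation}
Let $W=V-V^{\LFP}$ and $k=2^j$. By \eqref{eq:V}, \eqref{eq:mult} and $2s=m+2$,
\begin{equation}\label{eq:duhamel}
\norm{P_jW_t}_p\le Ck^{-m-2}\int_0^te^{-c(t-\tau)/k^m}\norm{P_jG_\tau}_p\,d\tau .
\end{equation}
Put $\vartheta=\rho+1-\nu+m$, which is positive because $m\ge2$. Since $dt=mK^{m-1}dK$, the second bound in \eqref{eq:G} gives
\begin{equation}\label{eq:crude}
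k^{-m-2}\int_0^t\norm{P_jG_\tau}_p\,d\tau\le CEM\,k^{-\nu}(K/k)^\vartheta ,
\end{equation}
where $K=K(t)$. If $k\ge K$, it follows that $\norm{P_jW_t}_p\le CEMk^{-\nu}$.

Let $k<K$, and split the integral in \eqref{eq:duhamel} at $t/2$. For $\tau\le t/2$ the exponential is at most $Ce^{-c(K/k)^m/2}$. By \eqref{eq:crude}, this part is at most $CEMk^{-\nu}(k/K)^{\nu-1+\eta}$. For $\tau\ge t/2$ we have $K(\tau)\asymp K$. By the first bound in \eqref{eq:G}, this part is at most
\[
CEM\,k^{-m-2}\cdot k^m\cdot k^{1+\eta}K^{1-\eta-\nu}=CEM\,k^{-\nu}(k/K)^{\nu-1+\eta}.
\]
Thus $\norm{P_jW_t}_p\le CEMk^{-\nu}\min\{1,(k/K)^{\nu-1+\eta}\}$ for all $j$, which is the claim.
\end{proof}

\begin{prop}\label{prop:key}
Let $f$ be a power-law target of smoothness $\beta$. Choose $\eta$ with $0<3\eta<\min(1,\beta)$ and $\beta+s-\eta\notin\mathbb Z$, and put
\[
E(T)=\frac1\alpha\int_0^TK(t)^{2+3\eta-s-\beta}\,dt .
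\]
There is $E_0>0$ such that, if $E(T)\le E_0$, then $I_2(T)\le CE(T)\le c_0$ and $\sup_{t\le T}\err(t)\le CE(T)$.
\end{prop}

\begin{proof}
Put $\nu'=\beta+s-\eta$ and $\rho=\nu'-2$. Then $\rho>2\eta$, and $\cR f\in C^{\nu'}$ by \eqref{eq:target}.

\emph{Step 1: qualitative regularity.} Consider a bounded time interval on which $I_2\le c_0$. Suppose that $V$ is bounded there in $C^r$, for some $r\ge2$. By Lemma~\ref{lem:transport}, $A_t$ and $B_t$ are bounded in $C^{r-2}$. By \eqref{eq:exact} and \eqref{eq:mult}, $\partial_tV$ is bounded in $\norm\cdot_{r-3+2s,\infty}$, and $r-3+2s\ge r+1$. Since $V_0=\cR f$, it follows that $V$ is bounded in $C^{\min(\nu',r+1/2)}$.

We start from $r=2$, using \eqref{eq:C2}, and iterate. This shows that $V_t-\cR f$ is Lipschitz in time for the norm $\norm\cdot_{\nu'+1,\infty}$. Hence $M_{\nu',\infty}(V;\cdot)$ and $M_{\beta+s,2}(V;\cdot)$ are finite and continuous on the interval.

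\emph{Step 2: uniform bounds.} Let $D=M_{\nu',\infty}(V^{\LFP};\infty)$, which is finite by \eqref{eq:Mlin}. Let $T'\le T$ be maximal such that $I_2(T')\le c_0$ and $M_{\nu',\infty}(V;T')\le2D$. For $t\le T'$ we have $\norm{V_t}_{C^{2+2\eta}}\le CK^{2\eta-\rho}$ and $\norm{V_t}_{C^{\nu'}}\le C$. The integrand of $E$ is $K^{2\eta-\rho}$, which is decreasing. Therefore
\[
I_{2+2\eta}(t)\le CE(T),\qquad I_{\rho+2}(t)\le\frac{Ct}\alpha\le CE(T)K(t)^{\rho}.
\]
By Lemma~\ref{lem:transport}, the hypotheses of Lemma~\ref{lem:linear} hold on $[0,T']$ with $E=CE(T)$. So
\[
M_{\nu',\infty}(V;T')\le D+CE(T)D,\qquad I_2(T')\le CE(T).
\]
For small $E_0$, both inequalities that define $T'$ are strict. By continuity, $T'=T$.

\emph{Step 3: the $L^2$ estimate.} Apply Lemma~\ref{lem:linear} with $p=2$, $\nu=\beta+s$ and the same $\rho=\nu-2-\eta$. We have $\norm{\cR f}_{\nu,2}<\infty$ by \eqref{eq:target}, and $M_{\nu,2}(V;T)<\infty$ by Step 1. For small $E_0$, \eqref{eq:Mlin} and the lemma give $M_{\nu,2}(V;T)\le C$. The lemma then gives $M_{\nu,2}(W;T)\le CE(T)$ for $W=V-V^{\LFP}$. Since $h^{\LFP}_t-h_t=\cR^{-1}W_t$,
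\[
\norm{h_t-h_t^{\LFP}}_2\le CE(T)\Big(\sum_{2^j\le K}2^{j(s-1+\eta)}K^{1-\eta-\nu}+\sum_{2^j>K}2^{-j\beta}\Big)\le CE(T)K^{-\beta}.
\]
Together with \eqref{eq:lfploss}, this bounds $\err(t)$.
\end{proof}

Substituting $dt=mK^{m-1}dK$ gives
\begin{equation}\label{eq:E}
E(T)=\frac m\alpha\int_1^{K(T)}k^{s-\beta+3\eta-1}\,dk .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Choose $\eta$ so that also $3\eta<\beta-s$. By \eqref{eq:E}, $E(T)\le C/\alpha$ for every $T$. Now apply Proposition~\ref{prop:key} and \eqref{eq:lfploss}.
\end{proof}

\section{Proofs of the plateau and of the limit on the decay}

By \eqref{eq:energy} and the Cauchy--Schwarz inequality, at any width and for $t'\le t$,
\begin{equation}\label{eq:move}
\norm{\theta(t)-\theta(t')}\le\alpha^{-1}\sqrt{(t-t')L(t')} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
The multiplier of $P_j$ lies in $[0,1]$, so $\langle f,P_jf\rangle\ge\norm{P_jf}_2^2$. Also
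\[
|\langle h,P_jf\rangle|=\alpha\big|\E[a|w|\,P_j\cR f(\hat w)]\big|\le\alpha\norm\theta^2\norm{P_j\cR f}_\infty .
\]
Fix $0<\delta<s-\beta$. By \eqref{eq:target}, for all $j$ beyond some $j_0$,
\[
\norm{f-h}_2\ge\frac{\langle f-h,P_jf\rangle}{\norm{P_jf}_2}\ge2^{-j\beta}\Big(c-C_\delta\,\alpha\norm\theta^2\,2^{-j(s-\beta-\delta)}\Big).
\]
Take the least $j\ge j_0$ for which the bracket is at least $c/2$. Then $2^{j(s-\beta-\delta)}\le C(1+\alpha\norm\theta^2)$. The claim follows by taking $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
Fix $0<\e<1$ and let $t_1=k_*^{m(1-\e)}$. In Proposition~\ref{prop:key}, choose $\eta$ so small that $(1-\e)(s-\beta+3\eta)<s-\beta$. Since $\alpha=k_*^{s-\beta}$, \eqref{eq:E} shows that $E(t_1)\to0$. By Proposition~\ref{prop:key} and Lemma~\ref{lem:transport},
\begin{equation}\label{eq:t1}
\sup_{t\le t_1}\err(t)\to0,\qquad\sup_{t\le t_1}\norm{\theta(t)-\theta(0)}\to0 .
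\end{equation}
Taking $m\e\le\delta$ proves (i).

By \eqref{eq:t1} and monotonicity of the loss, $L(t)\le Ck_*^{-2\beta(1-\e)}$ for all $t\ge t_1$. Hence \eqref{eq:move} gives
\begin{equation}\label{eq:plateau}
\norm{\theta(t)-\theta(t_1)}^2\le C\alpha^{-2}\,t\,k_*^{-2\beta(1-\e)}=C\,t\,k_*^{-(d+3)+2\beta\e}.
\end{equation}
Taking $2\beta\e<\delta$ proves (iii).

For $t\le k_*^{d+3}$, \eqref{eq:t1} and \eqref{eq:plateau} give $\norm{\theta(t)}^2\le Ck_*^{2\beta\e}$. By Lemma~\ref{lem:cost}, on the interval in (ii),
\[
c\,\big(\alpha k_*^{2\beta\e}\big)^{-\mu-\e}\le L(t)\le Ck_*^{-2\beta(1-\e)} .
\]
Since $\alpha^{-\mu}=k_*^{-2\beta}$ and $\e$ is arbitrary, (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Here constants may depend on $\alpha$ and on the trajectory. Applying \eqref{eq:move} on dyadic intervals gives
\begin{equation}\label{eq:dyadic}
\norm{\theta(T)}\le C+C\sum_{i\ge0:\ 2^i\le T}\sqrt{2^iL(2^i)} .
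\end{equation}

(i) Let $\bar L=T^{-1}\int_0^TL$, with $T\ge2$. Since $L$ is nonincreasing, $2^iL(2^i)\le2\int_{2^{i-1}}^{2^i}L$. Also $T\bar L\ge\int_0^1L$, which is positive by Lemma~\ref{lem:cost}. So \eqref{eq:dyadic} and the Cauchy--Schwarz inequality give $1+\alpha\norm{\theta(T)}^2\le CT\bar L\log T$. By Lemma~\ref{lem:cost},
\[
\bar L\ge L(T)\ge c\,(T\bar L\log T)^{-\mu-\e}.
\]
Thus $\bar L\ge c(T\log T)^{-(\mu+\e)/(1+\mu+\e)}$ for every $\e>0$, which is the first claim. If $L=O(t^{-\chi'})$ with $\chi'>\chi$, we may assume $\chi'<1$. Then $\bar L=O(T^{-\chi'})$, a contradiction.

(ii) Suppose that $L=O(t^{-\chi'})$ with $\chi'>1$. Then $h_t\to f$ in $L^2$, and $\norm{\theta(t)}$ is bounded by \eqref{eq:dyadic}. As in the proof of Lemma~\ref{lem:cost}, this implies $|\langle f,\psi\rangle|\le C\norm{\cR\psi}_\infty$ for every polynomial $\psi$. Take $\psi=\cR^{-1}P_{\le j}g$ with $g$ even and $\norm g_\infty\le1$. We find that
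\[
Z_j=\norm{\cR^{-1}P_{\le j}f}_1
\]
is bounded in $j$.

For \eqref{eq:gauss} with $\beta=s$, the value of $\cR^{-1}P_{\le j}f$ at each point is centered normal with variance comparable to $\sum_{k\le2^j}(1+k)^{-1}\asymp j$. So $Z_j$ has mean at least $c\sqrt j$ and second moment at most $Cj$. By the Paley--Zygmund inequality, $Z_j\ge c'\sqrt j$ with probability bounded away from zero. Hence $\sup_jZ_j=\infty$ with positive probability. This event does not depend on any finite set of the $\xi_{kl}$, so it has probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $t\ge t_2=k_*^{d+3}$ and $k=(t/\alpha)^{1/(s+\beta)}$. Then
\[
k_*\le k\le t,\qquad k^{-2\beta}=(t/\alpha)^{-\chi},\qquad tk^{-2\beta}=\alpha k^{s-\beta}\ge\alpha^2 .
\]

\emph{Upper bound.} Put $U_t=\alpha^{-1}\int_0^tV_\tau\,d\tau$. A non-rotating neuron with direction $\omega$ satisfies $|w|\pm a=(1\pm a(0))e^{\pm U_t(\omega)}$. Averaging over the symmetric law of $a(0)$, and discarding the other neurons, gives
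\begin{equation}\label{eq:frozen}
\norm{\theta(t)}^2\ge q\int\cosh(2U_t)\ge\frac q2\int e^{2|U_t|}.
\end{equation}
Take $j$ with $2^j\asymp k$, and set $g=P_{\le j}f$, $\zeta=\cR^{-1}g$ and $z=\norm\zeta_\infty$. Since $\zeta=\sum_{i\le j}\cR^{-2}P_i\cR f$, \eqref{eq:target} and \eqref{eq:mult} give
\[
\norm{f-g}_2\le Ck^{-\beta},\qquad z\le Ck^{s-\beta+\e/2}.
\]
Define
\[
\Psi(\tau)=\frac{\alpha^2}4\norm{\theta(\tau)}^2-\alpha\langle\zeta,U_\tau\rangle .
\]
Rotation does not change $|w|$, so \eqref{eq:flow} gives $\frac d{d\tau}\norm\theta^2=4\alpha^{-2}\langle h,f-h\rangle$. Therefore
\[
\dot\Psi=\langle h-g,f-h\rangle\le\tfrac12\norm{f-g}_2^2-L .
\]
We have $\Psi(0)\le\alpha^2/2$. By \eqref{eq:frozen},
\[
\Psi(t)\ge\min_{v\ge0}\Big(\frac{q\alpha^2}8e^{2v}-\alpha zv\Big)\ge-\frac{\alpha z}2\log\Big(1+\frac{4z}{q\alpha}\Big).
\]
Integrating, and using that $L$ is nonincreasing, we obtain
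\[
2tL(t)\le t\norm{f-g}_2^2+\alpha^2+\alpha z\log\Big(1+\frac{4z}{q\alpha}\Big)\le C\alpha k^{s-\beta+\e}.
\]
So $L(t)\le Ck^{-2\beta+\e}$, which implies the upper bound.

\emph{Lower bound.} We have $\norm{\theta(t_2)}^2\le Ck_*^\e$. For large $\alpha$ this was shown in the proof of Theorem~\ref{thm:rough}, and for bounded $\alpha$ it follows from \eqref{eq:move}. Now apply \eqref{eq:move} on the intervals $[2^it_2,2^{i+1}t_2]\cap[t_2,t]$, and insert the upper bound just proved. The terms grow geometrically, so
\[
\norm{\theta(t)-\theta(t_2)}^2\le C\alpha^{-1}k^{s-\beta+\e}.
\]
Since $\alpha\le k^{s-\beta}$, it follows that $1+\alpha\norm{\theta(t)}^2\le Ck^{s-\beta+\e}$. Lemma~\ref{lem:cost} gives $L(t)\ge ck^{-(s-\beta+\e)(\mu+\e)}$. As $(s-\beta)\mu=2\beta$ and $\e$ is arbitrary, the lower bound follows.
\end{proof}

\section{Finite width}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
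Let $h$ and $V$ refer to infinite width, and let $h^N$ be the finite network, with neurons $\theta_i$. Suppose that $T\le N^{1/6}$ and that $E(T)\le E_0$ in Proposition~\ref{prop:key}. Let $\bar\theta_i$ start at $\theta_i(0)$ and follow the infinite-width field. Let $\bar h^N$ be the network built from the $\bar\theta_i$, and put
\[
D^2=\frac1N\sum_i|\theta_i-\bar\theta_i|^2 .
\]
The function $\bar h^N_t(x)/\alpha$ is a mean of $N$ independent terms. For $t\le T$ these terms are uniformly bounded and uniformly Lipschitz in $(t,x)$. Hoeffding's inequality and a union bound over a net of polynomial size show that, with probability tending to one,
\begin{equation}\label{eq:hoeffding}
\sup_{t\le T}\norm{\bar h^N_t-h_t}_\infty\le\alpha N^{-1/3}.
\end{equation}
We work on this event. Put $y=h-h^N$. While $D\le1$, we have $\norm y_\infty\le C\alpha(D+N^{-1/3})$.

For a function $g$ let $\phi_g(\theta)=a|w|\,\cR g(\hat w)$, and write $\phi_g'$ for its gradient in $\theta$. Then
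\[
\alpha\dot\theta_i=\phi'_{f-h}(\theta_i)+\phi'_y(\theta_i),\qquad\alpha\dot{\bar\theta}_i=\phi'_{f-h}(\bar\theta_i).
\]
All neurons stay in the cone $|a|\le|w|$. We may therefore multiply $\phi_g$ by a smooth compactly supported function of $a/|w|$ that equals $1$ on $[-2,2]$. The product is $2$-homogeneous, and its gradient is globally Lipschitz with constant $C\norm{\cR g}_{C^2}$. Taylor's formula for $\phi_y$ and \eqref{eq:C2} give
\[
\frac\alpha2\frac d{dt}D^2\le C\big(\norm V_{C^2}+\norm y_\infty\big)D^2+\frac1\alpha\langle h^N-\bar h^N,y\rangle .
\]
Since $y=(h-\bar h^N)-(h^N-\bar h^N)$, the last inner product is at most $\frac14\norm{h-\bar h^N}_2^2$. By \eqref{eq:hoeffding}, while $D\le N^{-1/6}$,
\[
\frac d{dt}D^2\le C\big(\alpha^{-1}\norm V_{C^2}+N^{-1/6}\big)D^2+N^{-2/3}.
\]
We have $I_2(T)\le c_0$ and $T\le N^{1/6}$, so Gronwall's inequality gives $D\le CN^{-1/4}$. For large $N$ this is less than $N^{-1/6}$. Hence on all of $[0,T]$,
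\begin{equation}\label{eq:chaos}
D\le CN^{-1/4},\qquad\norm{h^N-h}_\infty\le C\alpha N^{-1/4}.
\end{equation}
By \eqref{eq:lfploss}, replacing $h$ with $h^N$ changes $\err(t)$ by at most $C\alpha N^{-1/4}K(t)^\beta$.

If $\beta>s$, take $N\ge\alpha^{16}$ and $T=N^c$ with $c=\min\{1/6,\,m/(8\beta)\}$. The change is then at most $C/\alpha$, and Theorem~\ref{thm:smooth} gives the claim.

If $\beta<s$, take the exponent $C$ so large that $N\ge\alpha^C$ implies $k_*^m\le N^{1/6}$ and $\alpha N^{-1/4}k_*^\beta\to0$. Apply \eqref{eq:chaos} with $T=t_1$ from the proof of Theorem~\ref{thm:rough}. Then \eqref{eq:t1} holds for the finite network. The rest of that proof uses only \eqref{eq:energy}, \eqref{eq:move} and Lemma~\ref{lem:cost}, which hold at every width.
\end{proof}

\end{document}
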